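\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\avg}[1]{\langle #1\rangle}
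\newcommand{\ddt}{\frac{d}{dt}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\textbf{Exponential Acceleration under Activated Backstepping:\\
Sharp Growth Rates and an Isoperimetric Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a point mass in a compact workspace can gain speed under the safety filter of an activated backstepping control barrier function.
With zero desired input and the virtual controller $-K\by$, the growth exponent is at most $K$, and we show that this bound is sharp.
Consider a planar workspace whose wall has positive curvature, let the constraint function be the distance to the wall near the wall, and let the barrier parameter $\mu$ be large enough.
Then, on an open set of fast initial states, the exponent equals $K(1-4\pi A/P^2)$, where $A$ and $P$ are the area and perimeter of a curve parallel to the wall.
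It is positive unless the wall is a circle.
We also give the exponent for general constraint functions and virtual controllers.
In the same setting, every controller that meets the barrier inequality at no more than $1+\eps$ times the minimum cost reaches speeds of order $\eps^{-1/2}$ from an open set of initial states.
An explicit controller matches this lower bound, including its constant in the limit of large $\mu$.
Finally, we show that a coasting kinematic bicycle gains speed like $t^{1/4}$ by the same mechanism.
\end{abstract}

\section{INTRODUCTION}

Control barrier functions (CBFs) keep a system safe by changing a desired input as little as possible~\cite{ames}.
When positions are constrained and accelerations are commanded, the available designs include high-order CBFs~\cite{xiao}, backstepping CBFs~\cite{taylor}, and rectified CBFs~\cite{ong}.
Gacsi, Cohen, and Molnar~\cite{gacsi} developed an example from~\cite{ong} into \emph{activated backstepping CBFs (ABCs)}.
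They proved that ABCs are valid CBFs.
In their pendulum example, activation turns the compact safe set of backstepping into an unbounded one, and the input grows only slightly.

This raises the question of how much more can be guaranteed.
In a compact workspace, standard backstepping bounds the speed and the input.
An ABC restricts only one component of the velocity.
One may still expect bounded motion, because the filter does nothing except steer the system away from the wall.

Safety filters are known to produce unbounded trajectories in other settings.
Mestres et al.~\cite{mestres} exhibit them for linear systems with half-space constraints, and exclude them by a steep class-$\mathcal K$ function when the safe set has a bounded boundary and the desired controller is stabilizing.
Choi et al.~\cite{choi}, the closest work to ours, show that the internal dynamics of a CBF can diverge and give minimum phase conditions under which the state can be kept bounded.
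Califano~\cite{califano} studies when a filter preserves passivity.
To our knowledge, no earlier work decides boundedness for ABCs, or bounds from below the speeds caused by all nearly minimal filters.

The main contribution of this paper is a set of matching upper and lower bounds for a fully actuated point mass.
Its speed under the ABC filter grows at most exponentially (Theorem~\ref{th:upper}).
Along a planar wall of positive curvature, for a large barrier parameter and fast initial states, it does grow exponentially whenever a certain covariance along the wall exceeds the damping, and we find the exact exponent (Theorem~\ref{th:exact}).
For the distance function and a linear virtual controller, this covariance is proportional to the isoperimetric deficit (Corollary~\ref{cor:iso}), which shows that the upper bound is sharp (Corollary~\ref{cor:sharp}).
The growth occurs with zero desired input, and it can occur with a stabilizing one.
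We then find the asymptotically least peak speed among controllers that are nearly as economical as the filter (Theorem~\ref{th:near}), and we treat the vehicle model of~\cite{gacsi} (Theorem~\ref{th:car}).
All these trajectories remain safe, in agreement with~\cite{gacsi}.

The effect resembles Fermi acceleration, which is exponential in some billiards with moving walls~\cite{shah} and also arises in periodically driven nonholonomic systems~\cite{bizyaev}.
Here the wall is fixed and the closed loop is autonomous.
Our upper bound uses the tracking error of backstepping~\cite{taylor}, in a role similar to that of the moving energy for affine constraints~\cite{fasso}.
Our lower bounds use classical averaging over one fast angle~\cite{sanders}.

\section{BACKGROUND}

\subsection{Activated Backstepping}

We study a point mass with position $\by\in\R^p$, state $\bx=(\by,\dot\by)$, and unconstrained input:
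\begin{equation}
\ddot\by=\bu .
\label{eq:sys}
\end{equation}
A smooth constraint function $\psi$ defines the \emph{workspace} $\cQ=\{\by:\psi(\by)\ge0\}$, which we assume to be compact.
Let $\alpha$ be a smooth extended class-$\mathcal K$ function, and let $\bkappa:\R^p\to\R^p$ be a smooth virtual controller with:
\begin{equation}
b:=\nabla\psi\cdot\bkappa>-\alpha(\psi)\quad\text{on }\cQ .
\label{eq:virtual}
\end{equation}
The ABC with the activation used in both examples of~\cite{gacsi} is:
\begin{equation}
h=\psi-\frac{\max\{z,0\}^2}{2\mu},\qquad
z=\nabla\psi\cdot(\bkappa-\dot\by)=b-\dot\psi ,
\label{eq:abc}
\end{equation}
where $z$ is the function denoted by $-s$ in~\cite{gacsi}.
The safe set $\cS=\{h\ge0\}$ grows with the parameter $\mu>0$.
The \emph{safety filter} $\bk(\bx)$ is the input that minimizes $\|\bu-\bk_{\rm d}(\bx)\|^2$ subject to:
\begin{equation}
\dot h(\bx,\bu)\ge-\alpha(h(\bx)).
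\label{eq:cbf}
\end{equation}
We take desired controllers of the form:
\begin{equation}
\bk_{\rm d}(\bx)=\bF(\by)-\beta\dot\by ,
\label{eq:desired}
\end{equation}
with $\bF$ smooth and $\beta\ge0$.
This includes zero input and proportional-derivative control.

\begin{theorem}[\cite{gacsi,jankovic}]
\label{th:known}
Under~\eqref{eq:virtual}, there is a neighborhood of $\cS$ in which~\eqref{eq:cbf} holds strictly at every state where $\dot h$ does not depend on $\bu$.
The filter $\bk$ is locally Lipschitz there.
Under any locally Lipschitz controller satisfying~\eqref{eq:cbf}, solutions that start in $\cS$ stay in $\cS$ as long as they exist.
\end{theorem}

The coefficient of $\bu$ in $\dot h$ is $\max\{z,0\}\nabla\psi/\mu$. Hence:
\begin{equation}
\bk=\bk_{\rm d}+\lambda\nabla\psi,\qquad \lambda\ge0,\qquad \lambda=0\ \text{ if } z\le0 .
\label{eq:filter}
\end{equation}
For comparison, the standard backstepping CBF with the same data is $\psi-\|\dot\by-\bkappa\|^2/(2\mu)$, whose safe set is compact.

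\subsection{Convex Walls}

Our lower bounds concern planar motion near a convex wall.

\begin{assumption}
\label{as:wall}
We have $p=2$.
For some $r_0>0$, the set $\{0\le\psi\le r_0\}$ has a connected component $\cN$ on which $b>0$.
For each $r\in[0,r_0]$, the set $\cW_r=\cN\cap\{\psi=r\}$ is a simple closed curve of positive curvature, and $\nabla\psi$ points to its inside.
\end{assumption}

By~\eqref{eq:virtual}, $b>0$ wherever $\psi=0$.
So Assumption~\ref{as:wall} holds for all small $r_0$ if the outer wall of $\cQ$ has positive curvature.
The workspace may contain obstacles away from this wall.

On $\cN$ we write $r=\psi(\by)$ and:
\begin{equation*}
\bn=\frac{\nabla\psi}{\|\nabla\psi\|}=-(\cos\varphi,\sin\varphi),\quad
\btau=(-\sin\varphi,\cos\varphi).
\end{equation*}
Let $\rho$ be the radius of curvature of $\cW_r$, and let $P(r)$ be its perimeter.
Then $(r,\varphi)$ are smooth coordinates on $\cN$, and the arc-length mean of a function $f$ over $\cW_r$ is:
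\begin{equation*}
\avg{f}_r=\frac1{P(r)}\int_0^{2\pi}f\rho\,d\varphi .
\end{equation*}
The growth of the speed will be governed by the covariance:
\begin{equation}
\chi(r)=\avg{cb}_r-\avg{c}_r\avg{b}_r,\qquad c=\frac1{\rho\|\nabla\psi\|}.
\label{eq:chi}
\end{equation}

\section{ACCELERATION BY THE SAFETY FILTER}

According to~\eqref{eq:filter}, the filter acts when $\dot\psi<b$.
Since $b>0$ near the wall, it can push the mass inward while the mass is already moving inward, and then it does positive work.
A fast mass circling the workspace drifts inward where $b$ is above its mean and outward elsewhere.
If the inward drift falls in the sharper bends, where the force is larger, each lap brings a net gain of energy.
We first bound this gain and then compute it.

\begin{theorem}
\label{th:upper}
Let $p\ge1$ be arbitrary.
Let $\Lambda$ be the maximum of $-\bd\cdot D\bkappa(\by)\bd$ over $\by\in\cQ$ and unit vectors $\bd$, and let $c_0=\max_{\cQ}\|\bF-(\beta I+D\bkappa)\bkappa\|$.
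Every solution of~\eqref{eq:sys} with $\bu=\bk(\bx)$ and $\bx(0)\in\cS$ exists for all $t\ge0$, and $\be=\dot\by-\bkappa(\by)$ satisfies:
\begin{equation}
\|\be(t)\|\le e^{(\Lambda-\beta)t}\|\be(0)\|+c_0\int_0^te^{(\Lambda-\beta)t'}dt' .
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:desired} and~\eqref{eq:filter}:
\begin{equation*}
\dot\be=\lambda\nabla\psi+\bF-(\beta I+D\bkappa)(\be+\bkappa),
\end{equation*}
and $\lambda\nabla\psi\cdot\be=-\lambda z\le0$.
The position stays in $\cQ$ by Theorem~\ref{th:known}.
Thus $\be\cdot\dot\be\le(\Lambda-\beta)\|\be\|^2+c_0\|\be\|$, and the comparison lemma gives~\eqref{eq:upper}.
On bounded time intervals the state stays in a compact subset of $\cS$, so the solution exists for all $t\ge0$.
\end{proof}

\subsection{The Exact Growth Rate}

Let Assumption~\ref{as:wall} hold, and let $b_-$ and $b_+$ be the minimum and maximum of $b$ on $\cN$.
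We require:
\begin{equation}
2\mu>\frac{b_+^2}{r_0},\qquad 2\mu>\max_{0\le r\le r_0}\frac{d}{dr}\avg{b}_r^2 .
\label{eq:mu}
\end{equation}
Then $\avg{b}_r^2-2\mu r$ is strictly decreasing and changes sign on $[0,r_0]$.
We denote its zero by $r_*$. Note that $0<r_*\le b_+^2/(2\mu)$.

Set $z_1=b_-/2$. By~\eqref{eq:mu}, we can choose $z_2>b_+$ and $h_1>0$ such that:
\begin{equation}
\alpha(h_1)<z_2-b_+,\qquad h_1+\frac{z_2^2}{2\mu}<r_0 .
\label{eq:box}
\end{equation}
We work in the set:
\begin{equation*}
\cB=\{\bx:\ \by\in\cN,\ 0\le h<h_1,\ z_1<z<z_2\}.
\end{equation*}
On $\cB$ we have $r=h+z^2/(2\mu)\in(0,r_0)$, so $\cB$ is relatively open in $\cS$.
With the tangential velocity $w=\btau\cdot\dot\by$, the variables $(h,z,\varphi,w)$ are coordinates on $\cB$, in which $\varphi$ and $w$ are unrestricted.
In particular, $\cB\cap\{w\ge V\}$ has nonempty interior for every $V$.

\begin{theorem}
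\label{th:exact}
Consider~\eqref{eq:sys} with $\bu=\bk(\bx)$ under Assumption~\ref{as:wall} and~\eqref{eq:mu}.

(i) If $\chi>\beta$ on $[0,r_0]$, there is $V>0$ such that every solution with $\bx(0)\in\cB$ and $w(0)\ge V$ stays in $\cB$ and satisfies:
\begin{equation}
\lim_{t\to\infty}\frac{\log\|\dot\by(t)\|}{t}
=\lim_{t\to\infty}\frac{\log\|\bu(t)\|}{2t}=\chi(r_*)-\beta .
\label{eq:exponent}
\end{equation}

(ii) If $\chi<\beta$ on $[0,r_0]$, there is $V>0$ such that every solution with $\bx(0)\in\cB$ and $w(0)\ge V$ slows to $w=V$ in finite time.
\end{theorem}

We prepare the proof for an arbitrary locally bounded, measurable acceleration $\ddot\by$, since we will need other inputs later.
Differential relations hold almost everywhere.
The symbol $O(\cdot)$ denotes a bound that is uniform on $\cB\cap\{w\ge1\}$.
Its constant may depend on the fixed data, including $\mu$, but not on time or on the trajectory.

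On $\cB$, the normal velocity $\bn\cdot\dot\by=\dot r/\|\nabla\psi\|$ is bounded.
Since $\btau\cdot\nabla\varphi=1/\rho$ and $\dot\btau=\dot\varphi\,\bn$, we have:
\begin{equation}
\begin{gathered}
\dot r=b-z,\qquad \dot\varphi=w/\rho+O(1),\\
\dot w=\btau\cdot\ddot\by+c\,\dot r\,w+O(1).
\end{gathered}
\label{eq:kin}
\end{equation}
Differentiating $\nabla\psi\cdot\btau=0$ along $\cW_r$ gives $\btau\cdot\nabla^2\psi\,\btau=-\|\nabla\psi\|/\rho$.
Therefore:
\begin{equation*}
\dot z=\dot b-\ddot r=-\|\nabla\psi\|\big(\bn\cdot\ddot\by-w^2/\rho\big)+O(w),
\end{equation*}
where the last term depends only on the state.
We substitute this into $\dot h=\dot r-z\dot z/\mu$ and use $z>z_1$.
It follows that there is a function $a$ on $\cB$ with:
\begin{equation}
a(\bx)=w^2/\rho+O(w),
\label{eq:a}
\end{equation}
such that, in terms of $\nu=\bn\cdot\ddot\by-a(\bx)$:
\begin{equation}
\begin{aligned}
\dot h&=-\alpha(h)+z\|\nabla\psi\|\nu/\mu,\\
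z\dot z/\mu&=b-z+\alpha(h)-z\|\nabla\psi\|\nu/\mu .
\end{aligned}
\label{eq:hz}
\end{equation}
Thus~\eqref{eq:cbf} is equivalent to $\nu\ge0$.
In words, $a$ is the least admissible normal acceleration and $\nu$ is the surplus.
A small surplus cannot drive the state out of $\cB$.

\begin{lemma}
\label{lem:box}
Let $\delta=\min\{\alpha(h_1),z_1\}/(2z_2\max_{\cN}\|\nabla\psi\|)$.
If a trajectory on $[0,T]$ satisfies $\bx\in\cB$ and $0\le\nu\le\mu\delta$ on $[0,T)$, then $\bx(T)\in\cB$.
Moreover, $|\dot z|$ is bounded by a constant that depends only on the fixed data.
\end{lemma}

\begin{proof}
The term $z\|\nabla\psi\|\nu/\mu$ in~\eqref{eq:hz} lies between $0$ and $\frac12\min\{\alpha(h_1),z_1\}$.
Hence $\dot h<0$ when $h$ is close to $h_1$.
Since $b\ge2z_1$, we have $\dot z>0$ when $z$ is close to $z_1$.
By~\eqref{eq:box}, we have $\dot z<0$ when $z$ is close to $z_2$.
So none of these three values is reached.
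The other conditions defining $\cB$ are closed.
The bound on $\dot z$ follows from~\eqref{eq:hz} and $z>z_1$.
\end{proof}

Because $\cB$ is relatively open in $\cS$, a trajectory in $\cS$ cannot leave $\cB$ while $0\le\nu\le\mu\delta$.
Next, we average over $\varphi$.
We write $X\simeq Y$ if $X-Y=\dot E+O(1/w)$ for some locally absolutely continuous function $E=O(1/w)$.

\begin{lemma}
\label{lem:avg}
Consider a trajectory in $\cB$ with $w\ge1$, $0\le\nu\le\mu\delta$, and $\dot w=O(w)$.
If $f$ is smooth on $\cN$, and $\zeta(t)$ is locally absolutely continuous with $\zeta,\dot\zeta=O(1)$, then $\zeta f\simeq\zeta\avg{f}_r$.
In particular, with $G(r)=\int_0^r\avg{c}_{r'}dr'$:
\begin{equation}
\dot r\simeq\avg{b}_r-z,\qquad c\,\dot r-\ddt G(r)\simeq\chi(r).
\label{eq:avg}
\end{equation}
If, in addition, the trajectory is defined on $[0,\infty)$ with $\nu=0$ and $w\to\infty$, then $r\to r_*$.
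\end{lemma}

\begin{proof}
The function $\Phi(r,\varphi)=\int_0^\varphi(f-\avg{f}_r)\rho\,d\varphi'$ is $2\pi$-periodic in $\varphi$, so it is smooth and bounded on $\cN$.
By~\eqref{eq:kin}, $\dot\Phi=(f-\avg{f}_r)w+O(1)$.
Also, $\ddt(\zeta/w)=O(1/w)$.
Thus $E=\zeta\Phi/w$ satisfies $\dot E=\zeta(f-\avg{f}_r)+O(1/w)$, which proves the first claim.

Taking $f=b$ and $\zeta=1$ gives the first relation in~\eqref{eq:avg}.
For the second, write:
\begin{equation*}
c\,\dot r-\ddt G(r)=(c-\avg{c}_r)\,b-z\,(c-\avg{c}_r).
\end{equation*}
The first term has mean $\chi(r)$.
The second is $\simeq0$, because Lemma~\ref{lem:box} allows the choice $\zeta=z$.

Finally, $\nu=0$ gives $\dot h=-\alpha(h)$, so $h\to0$ and $z=\sqrt{2\mu r}+o(1)$.
By~\eqref{eq:avg}, there is a function $\tilde r=r+o(1)$ with:
\begin{equation*}
\dot{\tilde r}=\avg{b}_r-\sqrt{2\mu r}+o(1).
\end{equation*}
The function $\avg{b}_r-\sqrt{2\mu r}$ is continuous, positive on $[0,r_*)$, and negative on $(r_*,r_0]$.
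So, for each neighborhood of $r_*$ and all late times, $\tilde r$ moves toward $r_*$ at a rate bounded away from zero whenever it is outside that neighborhood.
Hence $\tilde r\to r_*$ and $r\to r_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Solutions exist for all time by Theorem~\ref{th:upper}.
On $\cB$ we have $\bn\cdot\bk_{\rm d}=O(1)$.
By~\eqref{eq:a}, there is $V_0\ge1$ such that $\bk_{\rm d}$ violates~\eqref{eq:cbf} on $\cB\cap\{w\ge V_0\}$.
There, the filter gives:
\begin{equation}
\bn\cdot\bu=a,\qquad \btau\cdot\bu=\btau\cdot\bF-\beta w .
\label{eq:active}
\end{equation}
So $\nu=0$, and the solution stays in $\cB$ as long as $w\ge V_0$.
By~\eqref{eq:kin}, $\dot w/w=c\,\dot r-\beta+O(1/w)$.
Lemma~\ref{lem:avg} applies, and integration yields:
\begin{equation}
\log\frac{w(t)}{w(0)}=\int_0^t\big(\chi(r)-\beta+O(1/w)\big)dt'+O(1),
\label{eq:logw}
\end{equation}
as long as $w\ge V_0$.
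Let $\gamma=\min_{[0,r_0]}|\chi-\beta|>0$, and let $C$ bound the last term of~\eqref{eq:logw} in absolute value.
Increase $V_0$ so that the error under the integral is at most $\gamma/2$ in absolute value.

In case (i), take $V=2e^CV_0$.
Then $w(t)\ge2V_0e^{\gamma t/2}$ as long as $w\ge V_0$, and hence for all time.
Lemma~\ref{lem:avg} gives $r\to r_*$, so $t^{-1}\log w\to\chi(r_*)-\beta$ by~\eqref{eq:logw}.
This proves~\eqref{eq:exponent}, because $\|\dot\by\|=w+O(1)$ and, by~\eqref{eq:active}, $\|\bu\|=w^2/\rho+O(w)$.
In case (ii), $w(t)\le w(0)e^{C-\gamma t/2}$ as long as $w\ge V_0$, so $V=V_0$ works.
\end{proof}

The exponent does not depend on $\alpha$ or $\bF$, so tuning these does not remove the growth.
Moreover, if $\chi(0)>\beta$, then case (i) applies for all large $\mu$, because we may decrease $r_0$.

\subsection{Illustrative Examples}
\label{sec:examples}

Let $\cQ\subset\R^2$ be convex, with the origin in its interior and a smooth boundary of positive curvature.
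Let $A_0$ and $P_0$ be its area and perimeter.
Choose $0<r_0<r_1$, both smaller than the least radius of curvature of the wall and than the distance from the origin to the wall.
The signed distance to the wall, taken positive inside, is smooth where it is at most $r_1$.
We obtain $\psi$ by composing it with a smooth nondecreasing function that is the identity up to $r_0$ and constant beyond $r_1$.

The curves $\cW_r$ are then parallel to the wall.
If $H(\varphi)$ is the support function of $\cQ$, then $\cW_r$ has support function $H-r$ and radius of curvature $\rho=H+H''-r$.
Its perimeter and enclosed area are given by the classical formulas~\cite{schneider}:
\begin{equation}
\begin{aligned}
P(r)&=\int_0^{2\pi}(H-r)\,d\varphi=P_0-2\pi r,\\
A(r)&=\frac12\int_0^{2\pi}(H-r)\rho\,d\varphi=A_0-P_0r+\pi r^2 .
\end{aligned}
\label{eq:steiner}
\end{equation}
We examine both types of virtual controller used in~\cite{gacsi}.

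\subsubsection{Linear Virtual Controller}
Let $\bkappa(\by)=-K\by$ with $K>0$.
Then $b\ge0$ on $\cQ$, and $b=K(H-r)>0$ on $\cN$.
So~\eqref{eq:virtual} holds for every $\alpha$, and Assumption~\ref{as:wall} is satisfied.

\begin{corollary}
\label{cor:iso}
In this setting:
\begin{equation}
\chi(r)=K\Big(1-\frac{4\pi A(r)}{P(r)^2}\Big)=K\,\frac{P_0^2-4\pi A_0}{(P_0-2\pi r)^2}.
\label{eq:iso}
\end{equation}
Suppose that $2\mu r_0>K^2\max_{\cQ}\|\by\|^2$ and $\beta<K(1-4\pi A_0/P_0^2)$.
Then the speed and the input grow exponentially, as in~\eqref{eq:exponent}, on a nonempty open set of safe initial states.
For $\beta=0$, the second condition holds for every such workspace except a disc.
\end{corollary}

\begin{proof}
Here $c=1/\rho$. By~\eqref{eq:steiner}:
\begin{equation*}
\avg{cb}_r=K,\qquad \avg{c}_r=\frac{2\pi}{P(r)},\qquad \avg{b}_r=\frac{2KA(r)}{P(r)},
\end{equation*}
and $P(r)^2-4\pi A(r)$ does not depend on $r$.
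This proves~\eqref{eq:iso}.
The isoperimetric inequality states that $P_0^2\ge4\pi A_0$, with equality only for discs.
So $\chi$ is smallest at $r=0$, and $\chi(0)>0$ unless $\cQ$ is a disc.
Furthermore, $(A/P)'=-1+2\pi A/P^2<0$ and $b_+\le K\max_{\cQ}\|\by\|$.
Thus~\eqref{eq:mu} holds, and Theorem~\ref{th:exact}(i) applies.
\end{proof}

For example, take the ellipse with semi-axes $2$ and $1$ centered at the origin, with $r_0=0.4$.
Use the values $K=0.75$ and $\mu=5$ from the pendulum example of~\cite{gacsi}.
Then $2\mu r_0=4>2.25$, $P_0\approx9.688$, and $\chi(0)\approx0.119$.
The desired controller $\bk_{\rm d}=-\by-0.1\,\dot\by$ makes the origin globally exponentially stable.
After filtering, an open set of solutions diverges exponentially in speed.

\begin{corollary}
\label{cor:sharp}
Let $p\ge2$, $\bkappa=-K\by$, and $\bk_{\rm d}=-\beta\dot\by$.
If $\beta\ge K$, all solutions from $\cS$ are bounded, for every admissible $\psi$, $\alpha$, and $\mu$.
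If $\beta<K$, the supremum of $\limsup_{t\to\infty}t^{-1}\log\|\dot\by(t)\|$ over these data and over $\bx(0)\in\cS$ equals $K-\beta$.
\end{corollary}

\begin{proof}
In Theorem~\ref{th:upper}, $\Lambda=K$, and $c_0=0$ when $\beta=K$.
This gives boundedness for $\beta\ge K$ and the upper bound for $\beta<K$.
For $p=2$, apply Corollary~\ref{cor:iso} to ellipses with semi-axes $1$ and $q$, for which $4\pi A_0/P_0^2\le\pi^2q/4$, and let $q\to0$.
For $p>2$, split $\by=(\by',\by'')\in\R^2\times\R^{p-2}$ and use the constraint function $\psi(\by')-\|\by''\|^2$.
It satisfies~\eqref{eq:virtual}, because the new term adds $2K\|\by''\|^2$ to $b$.
The planar solutions, extended by $\by''=\bzero$, remain solutions.
\end{proof}

\subsubsection{Half-Sontag Virtual Controller}
The vehicle example of~\cite{gacsi} obtains $\bkappa$ by passing a constant velocity $(\hat v,0)$ through the half-Sontag filter~\cite{cohen}.
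Let $\hat v>0$, and let $\hat\alpha>0$ and $\sigma>0$ be the slope and smoothing parameter of that filter.
Then~\eqref{eq:virtual} holds for every linear $\alpha$ with slope at least $\hat\alpha$.
On $\cN$ we have $b=B_r(\cos\varphi)$, where:
\begin{equation*}
B_r(x)=\tfrac12\Big(\sqrt{(\hat\alpha r-\hat vx)^2+\sigma}-\hat\alpha r-\hat vx\Big)
\end{equation*}
satisfies $B_r''>0$.
We take $r_0$ small enough that $b>0$ on $\cN$.
Consider the oval with $H=R(1+\frac q3\cos2\varphi)$ and $0<q<1$, which is elongated along $(\hat v,0)$.
Here $\rho=R-r-Rq\cos2\varphi$.
Substituting into~\eqref{eq:chi} and integrating by parts twice gives:
\begin{align*}
\chi(r)&=\frac{2\pi Rq}{P(r)^2}\int_0^{2\pi}B_r(\cos\varphi)\cos2\varphi\,d\varphi\\
&=\frac{2\pi Rq}{3P(r)^2}\int_0^{2\pi}B_r''(\cos\varphi)\sin^4\varphi\,d\varphi>0 .
\end{align*}
So this design also accelerates exponentially when $\beta=0$ and $\mu$ is large.

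\begin{remark}
\label{rem:recbf}
The covariance~\eqref{eq:chi} vanishes if $b$ is constant on each level curve.
The rectified CBF of~\cite{ong} with quadratic activation has the form~\eqref{eq:abc}, with $b$ replaced by a constant minus $\alpha(\psi)$, so its covariance is zero.
The growth therefore comes from the feature that distinguishes ABCs from rectified CBFs: the margin set by the virtual controller varies along the wall.
\end{remark}

\begin{remark}
Few virtual controllers avoid the growth for every description of the workspace.
Under Assumption~\ref{as:wall}, let $f=\bkappa\cdot\bn>0$ on the wall.
Then $cb=f/\rho$, and the Cauchy--Schwarz inequality gives:
\begin{equation*}
\chi(0)\le\avg{f/\rho}_0-\big\langle\sqrt{f/\rho}\,\big\rangle_0^2,
\end{equation*}
with equality when $\|\nabla\psi\|=(\rho f)^{-1/2}$ on the wall.
Multiplying $\psi$ by a positive smooth function achieves this equality without changing $\cQ$, and~\eqref{eq:virtual} then holds for a steep linear $\alpha$.
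So $\chi(0)>0$ for some constraint function of $\cQ$ unless $f/\rho$ is constant along the wall.
\end{remark}

\subsection{Nearly Minimal Controllers}

A controller can stop the growth by departing from the minimizer.
We now determine how large this departure must be.
In this subsection $\bk_{\rm d}=\bzero$.

\begin{definition}
Let $0<\eps\le1$.
A trajectory of~\eqref{eq:sys} in $\cS$, defined on $[0,\infty)$ with a locally bounded measurable input, is \emph{$\eps$-minimal} if~\eqref{eq:cbf} and $\|\bu\|^2\le(1+\eps)\|\bk(\bx)\|^2$ hold almost everywhere.
\end{definition}

This definition allows discontinuous controllers, memory, and planning.
One simple candidate spends its whole allowance on braking along the wall.
With $M=\max_{\cQ}\|\bkappa\|$, $\bn=\nabla\psi/\|\nabla\psi\|$, and $\dot\by_\tau=\dot\by-(\bn\cdot\dot\by)\bn$, it is:
\begin{equation}
\bk_\eps=\bk-\sqrt\eps\,\|\bk\|\,\frac{\dot\by_\tau}{\max\{\|\dot\by_\tau\|,M\}},
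\label{eq:keps}
\end{equation}
where we set $\bk_\eps=\bzero$ if $\nabla\psi=\bzero$.

\begin{lemma}
\label{lem:keps}
For every $p\ge1$ and $\mu>0$, the controller $\bk_\eps$ is locally Lipschitz.
Its solutions from $\cS$ are $\eps$-minimal and satisfy $\|\dot\by(t)\|\le\max\{\|\dot\by(0)\|,M\sqrt{1+1/\eps}\}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:known}, $\bu=\bzero$ satisfies~\eqref{eq:cbf} strictly at states with $\nabla\psi=\bzero$.
So $\bk$ vanishes near these states, and $\bk_\eps$ is locally Lipschitz.
The added term in~\eqref{eq:keps} is orthogonal to $\nabla\psi$ and $\bk$.
Hence it leaves $\dot h$ unchanged, and $\|\bk_\eps\|^2\le(1+\eps)\|\bk\|^2$.
Where $\bk\ne\bzero$, we have $z>0$, so $\bn\cdot\dot\by<M$, and:
\begin{equation*}
\dot\by\cdot\bk_\eps=\|\bk\|\Big(\bn\cdot\dot\by-\frac{\sqrt\eps\,\|\dot\by_\tau\|^2}{\max\{\|\dot\by_\tau\|,M\}}\Big).
\end{equation*}
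If $\|\dot\by\|^2\ge M^2(1+1/\eps)$, then either $\bn\cdot\dot\by\le0$ or $\|\dot\by_\tau\|\ge M/\sqrt\eps$.
In both cases $\dot\by\cdot\bk_\eps\le0$.
This proves the speed bound, which also gives existence for all time.
\end{proof}

No $\eps$-minimal controller improves on the order $\eps^{-1/2}$, and near the wall $\bk_\eps$ has the asymptotically best constant.

\begin{theorem}
\label{th:near}
Let $\bk_{\rm d}=\bzero$, let Assumption~\ref{as:wall} hold with $\chi(0)>0$, and set $J=\chi(0)P(0)/(2\pi)$.
For every $\eta\in(0,1)$ and all sufficiently large $\mu$, there are a nonempty bounded open set $\cX\subset\cS$ and $\eps_0>0$ such that, for all $\eps\in(0,\eps_0]$:

(i) every $\eps$-minimal trajectory from $\cX$ reaches the speed $(1-\eta)J/\sqrt\eps$ within time $O(\log(1/\eps))$;

(ii) under $\bk_\eps$, no trajectory from $\cX$ ever exceeds the speed $(1+\eta)J/\sqrt\eps$.
\end{theorem}

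In the setting of Corollary~\ref{cor:iso}, $J=K(P_0^2-4\pi A_0)/(2\pi P_0)$.

\begin{proof}
First, we fix the parameters.
Let $J(r)=\chi(r)P(r)/(2\pi)$.
Decrease $r_0$ so that:
\begin{equation}
|J(r)-J|\le\eta J/4\ \text{ on }[0,r_0],\qquad G(r_0)\le\eta/16 .
\label{eq:thin}
\end{equation}
Choose $z_1$, $z_2$, $h_1$, and hence $\delta$, for one value of $\mu$ satisfying~\eqref{eq:mu}.
These choices remain valid for all larger $\mu$.
Fix any such $\mu$ with $\mu\delta\ge4J^2/\rho_-$, where $\rho_-=\min_{\cN}\rho$.
By~\eqref{eq:a}, there is $V_0\ge\max\{1,M\}$ such that $0<a\le2w^2/\rho_-$ on $\cB\cap\{w\ge V_0\}$.
No constant below depends on $\eps$.

Next, write $\omega=\sqrt\eps\,w$, and consider an $\eps$-minimal trajectory while:
\begin{equation}
\bx\in\cB,\qquad w\ge V_0,\qquad \omega\le2J .
\label{eq:region}
\end{equation}
Here $\bk=a\bn$, so $\nu\ge0$ and $(a+\nu)^2+(\btau\cdot\bu)^2\le(1+\eps)a^2$.
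It follows that:
\begin{equation*}
\nu\le\frac{\eps a}2\le\frac{\omega^2}{\rho_-}\le\mu\delta,\qquad |\btau\cdot\bu|\le\sqrt\eps\,a .
\end{equation*}
By Lemma~\ref{lem:box}, the trajectory can leave~\eqref{eq:region} only through $w=V_0$ or $\omega=2J$.
Since $\sqrt\eps\le2J/w$, we have $\sqrt\eps\,a/w=\omega/\rho+O(1/w)$.
Hence~\eqref{eq:kin} gives $\dot w=O(w)$, $\dot\omega=O(1)$, and:
\begin{equation*}
\dot w/w\ge c\,\dot r-\omega/\rho+O(1/w).
\end{equation*}
Under $\bk_\eps$ this holds with equality, because then $\btau\cdot\bu=-\sqrt\eps\,a$.
Lemma~\ref{lem:avg} with $\zeta=\omega$ gives $\omega/\rho\simeq2\pi\omega/P(r)$.
Combining this with~\eqref{eq:avg}, we obtain a function $U=\log w-G(r)-E$, with $E=O(1/w)$, such that:
\begin{equation}
\dot U\ge\frac{2\pi}{P(r)}\big(J(r)-\omega\big)+O(1/w),
\label{eq:U}
\end{equation}
again with equality under $\bk_\eps$.

Let $\gamma=\pi\eta J/(4P(0))$.
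Increase $V_0$ so that $|E|\le\eta/32$ and the error in~\eqref{eq:U} is at most $\gamma$ in absolute value.
Then $U-\log w$ varies by at most $\eta/8$.
Nested convex curves satisfy $P(r)\le P(0)$, so~\eqref{eq:thin} and~\eqref{eq:U} yield:
\begin{align}
\dot U&\ge\gamma &&\text{if }\omega\le(1-\eta/2)J,\label{eq:up}\\
\dot U&\le-\gamma &&\text{if }\omega\ge(1+\eta/2)J\text{ and }\bu=\bk_\eps .\label{eq:down}
\end{align}
Define $\cX=\{\bx\in\cB:\ h>0,\ 2V_0<w<3V_0\}$, and choose $\eps_0\le1/2$ with $3V_0\sqrt{\eps_0}\le J/2$.

We now prove (i).
Initially $\omega<(1-\eta/2)J$.
Until $\omega$ reaches this value,~\eqref{eq:up} gives $w(t)\ge2V_0e^{-\eta/8}e^{\gamma t}>V_0$, so~\eqref{eq:region} persists.
The value is therefore reached within time $O(\log(1/\eps))$, and $\|\dot\by\|\ge w$.

For (ii), every time interval on which $\omega\le(1-\eta/2)J$ begins at $t=0$ or at equality, when extended backward as far as possible.
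In both cases it begins with $w\ge2V_0$, and~\eqref{eq:up} keeps $w>V_0$ on it.
Likewise, every interval on which $\omega\ge(1+\eta/2)J$ begins at equality.
On it,~\eqref{eq:down} gives:
\begin{equation*}
\omega\le(1+\eta/2)e^{\eta/8}J\le(1+3\eta/4)J<2J .
\end{equation*}
So~\eqref{eq:region} and $\omega\le(1+3\eta/4)J$ hold for all time.
Since $\|\dot\by\|\le w+O(1)$, claim (ii) follows after decreasing $\eps_0$.
\end{proof}

\section{APPLICATION TO A COASTING VEHICLE}

Finally, we consider the kinematic bicycle of~\cite{gacsi} driving along the outer wall of an arena:
\begin{equation}
\dot\by=v\bd,\qquad \dot\vartheta=\frac{v}{L}u_1,\qquad \dot v=u_2 .
\label{eq:car}
\end{equation}
Here $\bd=(\cos\vartheta,\sin\vartheta)$ is the heading, $v>0$ is the speed, and $L$ is the wheelbase.
We identify the state with $(\by,\dot\by)$ and use the ABC~\eqref{eq:abc}.
The vehicle coasts, meaning that its desired input is zero.
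As in~\cite{gacsi}, the filter is weighted: it minimizes $\Gamma_1u_1^2+\Gamma_2u_2^2$ subject to~\eqref{eq:cbf}, with $\Gamma_1,\Gamma_2>0$.

At high speed this filter acts mostly by steering, which does no work.
The speed still diverges, although more slowly, and the same covariance sets the rate.

\begin{theorem}
\label{th:car}
Let Assumption~\ref{as:wall} and~\eqref{eq:mu} hold, and let $\chi>0$ on $[0,r_0]$.
There is $V>0$ such that every filtered solution of~\eqref{eq:car} with $\bx(0)\in\cB$ and $w(0)\ge V$ exists for all $t\ge0$, stays in $\cB$ with $v>0$, and satisfies:
\begin{equation}
\lim_{t\to\infty}\frac{v(t)^4}{t}=\frac{4L^2\Gamma_1}{\Gamma_2}\,\chi(r_*).
\label{eq:quartic}
\end{equation}
\end{theorem}

\begin{proof}
With $\bd^\perp=(-\sin\vartheta,\cos\vartheta)$, the acceleration is $\ddot\by=(v^2/L)u_1\bd^\perp+u_2\bd$.
Since $\bn\cdot\bd^\perp=\btau\cdot\bd=w/v$, the constraint~\eqref{eq:cbf} on $\cB$ reads:
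\begin{equation*}
g_1u_1+g_2u_2\ge a,\qquad g_1=\frac{vw}{L},\qquad g_2=\frac{\dot r}{v\|\nabla\psi\|}.
\end{equation*}
Choose $V_0\ge1$ so that $a>0$ for $w\ge V_0$.
There the constraint is active, so $\nu=0$ and:
\begin{equation*}
u_i=\frac{a\,g_i/\Gamma_i}{g_1^2/\Gamma_1+g_2^2/\Gamma_2},\qquad i=1,2 .
\end{equation*}
The equation $\dot h=-\alpha(h)$ and Lemma~\ref{lem:box} keep the solution in $\cB$ as long as $w\ge V_0$.
Using~\eqref{eq:a} and $v^2=w^2+O(1)$, we get $u_1=O(1)$ and:
\begin{equation*}
v^3\dot v=\frac{L^2\Gamma_1}{\Gamma_2}\,c\,\dot r+O(1/w).
\end{equation*}
Moreover, $\btau\cdot\bd^\perp=-g_2=O(1/w)$, so $\btau\cdot\ddot\by=O(w)$, and $\dot w=O(w)$ by~\eqref{eq:kin}.
Lemma~\ref{lem:avg} therefore applies. As long as $w\ge V_0$:
\begin{equation*}
\frac{\Gamma_2\big(v(t)^4-v(0)^4\big)}{4L^2\Gamma_1}=\int_0^t\!\big(\chi(r)+O(1/w)\big)dt'+O(1).
\end{equation*}
Increase $V_0$ so that the integrand is at least $\frac12\min_{[0,r_0]}\chi$.
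Then $v(t)^4\ge v(0)^4-O(1)$, so $w$ never drops to $V_0$ if $V$ is large enough.
The integrand is also bounded, so the solution exists for all time, and $w\to\infty$.
Lemma~\ref{lem:avg} gives $r\to r_*$, and~\eqref{eq:quartic} follows.
\end{proof}

Theorem~\ref{th:car} applies to the noncircular examples of Section~\ref{sec:examples}, for every choice of the weights.
It does not apply to the simulation in~\cite{gacsi}, where the vehicle passes outside a circular obstacle and the desired controller regulates the speed.

\section{CONCLUSION}

We showed that the safety guarantee of activated backstepping cannot be strengthened to bounded speed or bounded input, even for a point mass with zero desired input in a compact convex workspace.
For the linear virtual controller, the sharp growth exponent over all workspaces is its gain $K$, and $K$ is also the least damping that always keeps the motion bounded.
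Along a planar wall of positive curvature with large $\mu$, the rate is a covariance, which reduces to the isoperimetric deficit for this controller and the distance function.
When the covariance is positive and the desired input is zero, a relative excess cost $\eps$ can limit the peak speed to order $\eps^{-1/2}$ and no lower.
Our lower bounds assume unconstrained inputs and sufficiently fast initial states, and we have not estimated the threshold speed.
Finding this threshold, and the exact rate for general convex workspaces in higher dimensions, are left open.

\end{document}
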